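\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\W}{\operatorname{W}_2}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pool}{\mathsf{P}}
\newcommand{\good}{\mathsf{Z}}
\newcommand{\ttrue}{\theta^{\circ}}
\newcommand{\tstar}{\theta^{\star}}
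\newcommand{\that}{\hat\theta}

\title{The cost of a posterior sample with arbitrary control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling algorithms for Bayesian inference first compress the $N$ observations into control variates, and then read random minibatches to produce samples. We determine, up to logarithmic factors, how many observations must be read per sample when the control variates are an \emph{arbitrary} function of the data taking $S$ bits and the sampler is an \emph{arbitrary} algorithm. The model is logistic regression with Gaussian covariates in dimension $d$, with $N=d^\alpha$ for any $\alpha>1$. The optimal cost is a staircase in $S$. It equals $N$ below $d$ bits, $d$ between $d$ and $d^2$ bits, and in general $N(d/N)^{k/2}$ between $d^{k-1}$ and $d^k$ bits, until the summary is as large as the data. Taylor control variates of each order are therefore optimal among all summaries that are too short to hold the next order. The dependence on the accuracy is all-or-nothing: improving on a sampler that reads no data costs as much as reaching any inverse polynomial error. For $d\ll N\ll d^{3/2}$, no summary much shorter than the data describes the posterior, and yet a sample needs fewer than $d$ observations.
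\end{abstract}

\section{Introduction}

Evaluating a posterior density requires a pass over all $N$ observations, which makes standard MCMC expensive on large datasets. Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT11} replaces this pass by a random minibatch. Brosse, Durmus and Moulines \cite{BDM18} showed that, at the usual step size, SGLD stays far from the posterior. They also showed that the picture changes once the mode has been computed and used as a control variate. The resulting algorithm, SGLDFP \cite{Nag17,Baker19}, comes within $O(N^{-1/2})$ of the posterior in Wasserstein distance, at a cost which in fixed dimension does not grow with $N$.

Many other methods have the same two stages: a summary of the data is computed once, and samples are then produced from the summary and a few observations. First and second order Taylor expansions are used as summaries in Metropolis--Hastings algorithms \cite{BDH17,Quiroz19,Cornish19,PNS24} and in piecewise deterministic samplers \cite{BFR19}. Polynomial approximations \cite{HAB17}, coresets \cite{Campbell24} and variational approximations are the extreme case in which the second stage reads nothing. The dependence on the dimension $d$ is studied by Prado, Nemeth and Sherlock \cite{PNS24}. Their algorithm reads about $d^{1/2}$ observations per iteration with first order control variates, and $dN^{-1/2}$ with second order ones. It uses random walk proposals, for which about $d$ iterations per sample are expected.

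Less is known about the limits of this approach. Johndrow, Pillai and Smith \cite{JPS20} bound from below the cost per relaxation time of subsampling chains that use a fixed list of statistics, in fixed dimension. They argue that subsampling can be both fast and accurate only when the control variates are nearly sufficient. Other lower bounds concern a class of minibatch Metropolis--Hastings algorithms \cite{ZCD20}, coresets \cite{Campbell24}, or stochastic gradient oracles without preprocessing \cite{CBL22,CCDR26}. These results leave open the question raised by the comparison of SGLD with SGLDFP: if storing $d$ numbers saves so much, what could a better summary save?

In this paper, we answer this question for Bayesian logistic regression with Gaussian covariates, the model of the simulations in \cite{BDM18}. Only the length of the summary is restricted, and the sampler may perform any computation. The main contribution is a lower bound showing that, up to logarithmic factors and for $k\ge2$, a summary of fewer than $\min(d^k,Nd)$ bits forces an accurate sampler to read
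\[
  T_k=N(d/N)^{k/2}
\]
observations. Conversely, the Taylor polynomial of degree $k-1$, which takes only about $d^{k-1}$ bits, achieves this cost. For instance, the best cost attainable with the first order information used by SGLDFP is $T_2=d$, and no summary much shorter than a Hessian does better.

In Section~\ref{sec:lower}, we state the lower bounds, together with a partial extension to samplers that choose which observations to read. In Section~\ref{sec:upper}, we give a sampler that attains them and deduce the optimal trade-off. The proofs are gathered in the appendices.

\section{Preliminaries}

Let $z=\{(x_i,y_i)\}_{i=1}^N$ be the data, with $x_i\in\rset^d$ and $y_i\in\{0,1\}$, and let $\phi(t)=\log(1+\rme^t)$. Under a standard Gaussian prior, the posterior is $\pi_z\propto\rme^{-U_z}$, where
\[
  U_z(\theta)=\frac{\|\theta\|^2}{2}+\sum_{i=1}^N U_i(\theta),\qquad
  U_i(\theta)=\phi(\ps{x_i}{\theta})-y_i\ps{x_i}{\theta}.
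\]
We work under the following assumptions.

\begin{assumption}\label{H1}
The observations are i.i.d., $x_i\sim\mathcal N(0,\Id)$ and $\PP(y_i=1\mid x_i)=\phi'(\ps{x_i}{\ttrue})$ for a unit vector $\ttrue$.
\end{assumption}

\begin{assumption}\label{H2}
$N=\lceil d^\alpha\rceil$ for a fixed $\alpha>1$.
\end{assumption}

A \emph{scheme} consists of a summary and a sampler. The summary is any measurable map $z\mapsto\sigma(z)\in\{0,1\}^S$. The sampler is any randomized procedure which receives $\sigma(z)$ and may request \emph{reads}. As in SGLD, each read returns $(i,x_i,y_i)$ for a fresh uniform index $i\in\{1,\dots,N\}$. The sampler stops after a number $\tau$ of reads of its own choosing and outputs a point of $\rset^d$, whose law given $z$ is denoted by $\mu_z$. We speak of an \emph{$(S,T,\varepsilon)$-scheme} if, with probability at least $1/2$ over the data,
\begin{equation}\label{eq:scheme}
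  \PE[\tau\mid z]\le T\qquad\text{and}\qquad\TV(\mu_z,\pi_z)\le\varepsilon ,
\end{equation}
where $\TV$ is the total variation distance.

A minibatch Markov chain is a scheme. Its summary holds the control variates, the tuning parameters and the initial state, and $T$ is the batch size times the number of iterations. In the lower bounds, the sampler may know $\ttrue$ and the law of the covariates, and it may reuse at no cost any observation it has read. A randomized summary is covered by fixing its seed, provided that \eqref{eq:scheme} is required given the summary.

Set $\ell=\log N$ and, for an integer $k\ge2$,
\[
  T_k=N(d/N)^{k/2},\qquad \varepsilon_k=\sqrt N\,(d/N)^{k/2}.
\]
The letters $c,C$ denote positive constants which may change from line to line. They depend only on $\alpha$, $k$ and, where it appears, the accuracy exponent $a$. All statements hold for $d$ large enough. For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|\cdot\|_\op$ is the operator norm of a matrix. We write $\KL$ for the Kullback--Leibler divergence and $\W$ for the Wasserstein distance of order $2$.

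\section{Results}

\subsection{Lower bounds for arbitrary summaries}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}.
\begin{enumerate}[label=\roman*)]
\item There exists $c>0$ such that every $(S,T,\varepsilon)$-scheme with $S\le d$ and $\varepsilon\le c$ has $T\ge cN$.
\item For every $k\ge2$ there exists $C$ such that every $(S,T,\varepsilon)$-scheme with
\[
  S\le\ell^{-C}\min(d^k,Nd)\qquad\text{and}\qquad\varepsilon\le\min(1/20,\ \ell^{-C}\varepsilon_k)
\]
has $T\ge\ell^{-C}\,T_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:lower-ii} and~\ref{app:lower-i}.
\end{proof}

Both parts apply to exact samplers. Part i) shows that the failure of SGLD is shared by every algorithm whose summary has at most one bit per coordinate.

The idea behind part ii) is to hide a random half of the observations and to keep only the runs of the sampler that avoid them. This comes from the cell sampling method for data structures \cite{PTW10,Larsen12}. Only a fraction of about $2^{-T}$ of the runs survives, so the law of the output can change by an amount of order $T$ in relative entropy, which is too much. We show that, after Gaussian smoothing of the output, the change is only of order $T^2/N$, the typical overlap of two independent minibatches (Proposition~\ref{prop:hide}). This step holds for every strongly log-concave target. It combines hypercontractivity \cite{Gross75} with a second moment computation similar to that of \cite{MNSZ22}.

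Consequently, two datasets with the same summary and the same visible half have close smoothed posteriors. We then show that the smoothed posterior determines the $k$th derivative of the potential in a stable way (Proposition~\ref{prop:stable}). At the scale of the posterior, the hidden half contributes to this derivative a random tensor of squared norm $\varepsilon_k^2$, and predicting this tensor takes about $\min(d^k,Nd)$ bits (Proposition~\ref{prop:count}). A shorter summary thus requires $T^2/N\gtrsim\varepsilon_k^2$, that is $T\gtrsim T_k$.

The argument extends in part to importance sampling and to search structures built on the data. Call a scheme \emph{adaptive} if the sampler chooses each index as an arbitrary function of the summary, its own randomness and the earlier reads. This is the analogue for sampling of a systematic data structure \cite{GM07}.

\begin{theorem}\label{thm:adaptive}
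Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. For every $k\ge2$ there exists $C$ such that the following holds. If an adaptive $(S,T,\varepsilon)$-scheme makes at most $T$ reads in every run, $S\le\ell^{-C}\min(d^k,Nd)$ and $\varepsilon\le N^{-k}$, then
\[
  T\ge\ell^{-C}\min(T_k,\ Nd/S).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:adaptive}.
\end{proof}

The minimum equals $T_k$ over the whole range of $S$ when $k=2$ and $N\ge d^2$, and when $k=3$ and $N\ge d^{7/3}$. We do not know whether adaptive reads help when $ST_k\gg Nd$.

\subsection{An optimal sampler and the resulting trade-off}\label{sec:upper}

Fix $k\ge2$ and $a>0$. Let $\that$ be the posterior mean, rounded to the grid $N^{-1}\mathbb Z^d$. Let $Q(\theta)$ be the sum of $\|\theta\|^2/2$ and the Taylor polynomial of degree $k-1$ of $\sum_iU_i$ at $\that$, with coefficients rounded to multiples of $N^{-C}$. The summary is $(\that,Q)$. For $k=2$ it consists of a reference point and the gradient at that point, as in SGLDFP. Set
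\[
  \varrho=\ell\sqrt{d/N},\qquad\lambda=\ell\varrho^k,\qquad
  \Theta=\{\theta:\|\theta-\that\|\le\varrho/\sqrt\ell\}.
\]
Let $\chi:\rset\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $u=\ps{x}{\that}$ and $t=\ps{x}{\theta-\that}$, define the truncated Taylor remainder
\begin{equation}\label{eq:h}
  h(\theta;x)=\chi(t/\varrho)\Big\{\phi(u+t)-\sum_{j=0}^{k-1}\phi^{(j)}(u)\frac{t^j}{j!}\Big\},
  \qquad h_i(\theta)=h(\theta;x_i).
\end{equation}
Note that $|h|\le C\varrho^k\le\lambda/2$. The sampler starts from the uniform distribution on $\Theta$ and repeats the following steps $\lceil C\ell^2\rceil$ times.
\begin{enumerate}
\item Draw $w\sim\mathcal N(\theta,(\ell N)^{-1}\Id)$.
\item Make a Poisson number of reads, with mean $2\lambda N$. Keep each read of observation $i$ with probability $\{\lambda-h_i(\theta)\}/(2\lambda)$, and let $n_i$ be the number of times that $i$ is kept.
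\item Draw a new $\theta$ from the density on $\Theta$ proportional to
\begin{equation}\label{eq:conditional}
  \exp\{-Q(\theta)-\ell N\|\theta-w\|^2/2\}\prod_{i:\,n_i>0}\{\lambda-h_i(\theta)\}^{n_i}.
\end{equation}
\end{enumerate}
The counts $n_i$ are the Poisson auxiliary variables of Zhang and De Sa \cite{ZD19}, which were combined with control variates in \cite{PNS24}. The variable $w$ is that of the proximal sampler \cite{LST21,CCSW22}. We show that the resulting Gibbs sampler mixes in polylogarithmic time with a batch of only about $T_k$ observations.

\begin{theorem}\label{thm:upper}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. Let $k\ge2$ and $a>0$, and assume that $k\le3$ or $\alpha>2$. With probability tending to one over the data, the summary $(\that,Q)$ takes at most $C\ell d^{k-1}$ bits and the following hold.
\begin{enumerate}[label=\roman*)]
\item The sampler above satisfies $\PE[\tau\mid z]\le C\ell^{k+3}T_k$ and $\TV(\mu_z,\pi_z)\le N^{-a}$. With probability at least $1-N^{-a}$, all the densities \eqref{eq:conditional} met in a run are strongly log-concave on $\Theta$, with condition number at most $2$.
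\item Another sampler with the same summary makes no read and satisfies $\TV(\mu_z,\pi_z)\le C\ell^k\varepsilon_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Our measure of cost ignores arithmetic, but by i) the third step is a standard log-concave sampling problem. The sampler in i) uses neither $\ttrue$ nor the law of the covariates. The one in ii) uses that law.

Let $T^\star(S,\varepsilon)$ be the infimum of the $T$ for which an $(S,T,\varepsilon)$-scheme exists. Write $u\approx u'$ when $\ell^{-C}\le u/u'\le\ell^C$.

\begin{corollary}\label{cor}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. Let $S=\lfloor d^\beta\rfloor$, where $\beta\in(0,\alpha+1)$ is not an integer, and let $k=\lceil\beta\rceil$. Let $\varepsilon=c\,d^{-\gamma}$, where $\gamma\ge0$ is fixed and $c$ is a small enough constant. Set $\gamma_k=\{(k-1)\alpha-k\}/2$. Then,
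\begin{enumerate}[label=\roman*)]
\item if $k=1$, $T^\star(S,\varepsilon)\approx N$;
\item if $k\ge2$ and $\gamma>\gamma_k$, $T^\star(S,\varepsilon)\approx N(d/N)^{k/2}$;
\item if $k\ge2$ and $\gamma<\gamma_k$, $T^\star(S,\varepsilon)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Reading until every index has appeared costs at most $N(1+\ell)$ reads on average and allows exact sampling. The rest follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, because $\varepsilon_k$ is of order $d^{-\gamma_k}$ and $k\ge4$ implies $\alpha>\beta-1>2$.
\end{proof}

Thus, on a polynomial scale, accuracy cannot be traded gradually against cost. Either the summary alone reaches the required accuracy, or one pays the full price of the accuracy $N^{-a}$.

At constant accuracy, the corollary also gives the number of bits needed to describe the posterior without returning to the data. It is $d^{1+o(1)}$ for $\alpha>2$ and $d^{2+o(1)}$ for $3/2<\alpha<2$. For $\alpha<3/2$, Theorem~\ref{thm:lower} with $k=3$ shows that it is at least $\ell^{-C}Nd$, essentially the size of the data. This applies to coresets, variational families and learned generative models alike, whatever the effort spent on fitting them.

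In particular, the informal conclusion of \cite{JPS20} does not carry over to high dimension. For $\alpha<3/2$ no short summary is nearly sufficient. Nevertheless, a Hessian and about $d^{3/2}/\sqrt N\ll d$ reads give a sample with error $N^{-a}$. Appendix~\ref{app:table} displays the regimes.

\appendix

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Functional inequalities and regular datasets}\label{app:regular}

A probability measure $\rho$ satisfies $\mathrm{LSI}(v)$ if $\Ent_\rho(g^2)\le2v\int\|\nabla g\|^2\rmd\rho$ for all smooth $g$. Equivalently, $\KL(\nu|\rho)\le(v/2)\int\|\nabla\log(\rmd\nu/\rmd\rho)\|^2\rmd\nu$ for all $\nu$. An $m$-strongly log-concave measure on a convex set satisfies $\mathrm{LSI}(1/m)$. If $\rho$ satisfies $\mathrm{LSI}(v)$, then $\rho*\mathcal N(0,t\Id)$ satisfies $\mathrm{LSI}(v+t)$, $\rho$ satisfies the Poincar\'e inequality with constant $v$, and $1$-Lipschitz functions are sub-Gaussian under $\rho$ with variance factor $v$; see \cite{BGL14}. We also use three further consequences of $\mathrm{LSI}(v)$, taken from \cite{OV00}, \cite{AS94} and \cite{CCSW22} respectively:
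\begin{align}
  \W^2(\nu,\rho)&\le2v\KL(\nu|\rho),\label{eq:T2}\\
  \|g\|_{L^p(\rho)}^2&\le\|g\|_{L^2(\rho)}^2+v(p-2)\|\nabla g\|_{L^p(\rho)}^2\qquad(p\ge2),\label{eq:AS}\\
  \KL\big(\nu*\mathcal N(0,t\Id)\,\big|\,\rho*\mathcal N(0,t\Id)\big)&\le(1+t/v)^{-1}\KL(\nu|\rho).\label{eq:heat}
\end{align}

Fix $k\ge2$. All derivatives of $\phi$ of positive order are bounded. Let $\bar x_i$ be the vector of the first $\lceil d/2\rceil$ coordinates of $x_i$. For suitable constants $C$ and $c_0$, call $z$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $\|x_i\|^2\le2d$, $\|\bar x_i\|^2\ge d/4$ and $|\ps{\bar x_i}{\bar x_j}|\le C\sqrt{d\ell}$ for all $i\ne j$;
\item $(N/2)\Id\preceq\sum_ix_ix_i^\top\preceq2N\Id$, and $\|\sum_{i\in I}x_ix_i^\top\|_\op\le C\{d+|I|\log(\rme N/|I|)\}$ for every nonempty $I\subset\{1,\dots,N\}$;
\item $\|\nabla U_z(\ttrue)\|^2\le Nd\ell$;
\item $|\phi^{(k)}(\ps{x_i}{\ttrue})|\ge3c_0$ for all but at most $N/1000$ indices.
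\end{enumerate}

\begin{lemma}\label{lem:regular}
The data are regular with probability tending to one. There exist $m=cN$, $L=CN$ and a smooth function $\psi$, independent of $z$ and vanishing on $\{\|\theta\|\le2\}$, such that for every regular $z$,
\begin{equation}\label{eq:convex}
  m\Id\preceq\nabla^2(U_z+N\psi)\preceq L\Id\quad\text{on }\rset^d .
\end{equation}
The probability measure proportional to $\rme^{-U_z-N\psi}$ is within $\rme^{-cN}$ of $\pi_z$ in total variation, and their means differ by at most $\rme^{-cN}$. Under it, $\PE\|\theta-\ttrue\|^2\le Cd\ell/N$.
\end{lemma}

\begin{proof}
(R1) follows from Gaussian tail bounds. The singular values of a $j\times d$ standard Gaussian matrix are at most $\sqrt j+\sqrt d+t$, and for $j\ge d$ at least $\sqrt j-\sqrt d-t$, except with probability $2\rme^{-t^2/2}$ \cite{Ver12}. This gives (R2), using $t^2=4j\log(\rme N/j)$ and a union bound for the second part. (R3) follows from Markov's inequality, since the $\nabla U_i(\ttrue)$ are independent and centered. (R4) follows from the law of large numbers, since $\phi^{(k)}$ is analytic and not identically zero.

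Let $z$ be regular and $\|\theta\|\le3$. At most $18N/M^2$ indices satisfy $|\ps{x_i}\theta|>M$. For a large constant $M$, (R2) shows that the other indices satisfy $\sum x_ix_i^\top\succeq(N/4)\Id$. Hence $\nabla^2U_z(\theta)\succeq\phi''(M)(N/4)\Id$. Choose $\psi$ convex and radial, with $\nabla^2\psi\preceq C\Id$ everywhere and $\nabla^2\psi\succeq\Id$ for $\|\theta\|\ge3$. Then \eqref{eq:convex} holds.

By (R3), the minimizer $\tstar$ of $U_z+N\psi$ is within $C\sqrt{d\ell/N}$ of $\ttrue$, so it also minimizes $U_z$. The last claim follows from the standard bound $\PE\|\theta-\tstar\|^2\le d/m$. By convexity, both potentials exceed their minimum by at least $(m/4)\|\theta-\tstar\|$ when $\|\theta-\tstar\|\ge1/2$. They exceed it by at most $L\|\theta-\tstar\|^2/2$ everywhere. Under either measure, the integral of $1+\|\theta\|$ over $\{\|\theta-\tstar\|\ge1/2\}$ is therefore at most $\rme^{-m/16+Cd\ell}\le\rme^{-cN}$. Outside this set the two densities are proportional, which concludes the proof.
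\end{proof}

In the rest of the paper, for regular $z$, the symbols $U_z$ and $\pi_z$ denote the modified potential and measure. This changes the error in \eqref{eq:scheme} by at most $\rme^{-cN}$. Define
\[
  J_z(\theta)=\{i:|\phi^{(k)}(\ps{x_i}\theta)|<2c_0\}.
\]
An index of $J_z(\theta)$ is either an exception in (R4) or satisfies $|\ps{x_i}{\theta-\ttrue}|\ge c$. By (R2), $|J_z(\theta)|\le N/1000+CN\|\theta-\ttrue\|^2$, so that
\begin{equation}\label{eq:J}
  \int|J_z(\theta)|\,\pi_z(\rmd\theta)\le N/500 .
\end{equation}

Finally, set $s^2=\ell/m$ and $v=(1+\ell)/m$. For a finite measure $\nu$, write $\tilde\nu=\nu*\mathcal N(0,s^2\Id)$, and let $\|\tilde\nu\|_z$ be the norm of $\rmd\tilde\nu/\rmd\tilde\pi_z$ in $L^2(\tilde\pi_z)$. The measure $\tilde\pi_z$ satisfies $\mathrm{LSI}(v)$.

\subsection{Hiding observations from the sampler}

This subsection only uses the $m$-strong log-concavity of $\pi_z$.

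\begin{lemma}\label{lem:hyper}
If $0\le\nu\le\pi_z$ and $\nu$ has mass at most $q$, then $\|\tilde\nu\|_z^2\le q^{2-2/\ell}$.
\end{lemma}

\begin{proof}
We follow Gross's argument \cite{Gross75} along the heat flow, as in \cite{CCSW22}. Let $\nu_t,\pi_t$ be the convolutions of $\nu,\pi_z$ with $\mathcal N(0,t\Id)$, and let $g_t=\rmd\nu_t/\rmd\pi_t$. Adding to $\nu$ a multiple of $\pi_z$, which is sent to zero at the end, we may assume that $g_t$ is bounded above and away from zero. For fixed $p>1$, integration by parts gives
\[
  \partial_t\int g_t^p\,\rmd\pi_t=-\frac{p(p-1)}2\,\mathcal E,\qquad\mathcal E=\int g_t^{p-2}\|\nabla g_t\|^2\rmd\pi_t .
\]
By $\mathrm{LSI}(1/m+t)$, $\Ent_{\pi_t}(g_t^p)\le(1/m+t)p^2\mathcal E/2$. Take $p(t)=1+(1+mt)/(1+\ell)$, so that $p'=(p-1)/(1/m+t)$. Then
\[
  \Big(\int g_t^p\rmd\pi_t\Big)\,\frac{\rmd}{\rmd t}\log\|g_t\|_{L^{p(t)}(\pi_t)}
  =\frac{p'}{p^2}\Ent_{\pi_t}(g_t^p)-\frac{p-1}2\,\mathcal E\le0 .
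\]
Since $p(s^2)=2$ and $0\le g_0\le1$, we get $\|\tilde\nu\|_z^2\le q^{2/p(0)}$, where we may assume $q\le1$. Finally, $2/p(0)\ge2-2/\ell$.
\end{proof}

Fix a scheme, adaptive or not, a number $t_0>0$ and an integer $n\le N$. Let $\good$ be a set of regular datasets. To each $z\in\good$ attach a \emph{pool} $\pool(z)\subset\{1,\dots,N\}$ of size $n$. Let $\omega$ be uniform on $\{-1,1\}^n$ and independent of the data. We index its coordinates by the elements of the pool in increasing order, and call $B=\{i\in\pool(z):\omega_i=-1\}$ the \emph{hidden set}. Two datasets of $\good$ are \emph{$\omega$-compatible} if they have the same summary and the same pool, and coincide outside the hidden set.

Let $R$ be the set of indices read in a run, and write $\PP_z,\PE_z$ for probabilities and expectations over a run on $z$.

\begin{proposition}\label{prop:hide}
Let $q_I=\PP_z(I\subset R,\ \tau\le t_0)$. Assume that for all $z\in\good$,
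\[
  \TV(\mu_z,\pi_z)+\PP_z(\tau>t_0)\le\eta\le1/8,\qquad
  \sum_{\emptyset\ne I\subset\pool(z)}q_I^{2-2/\ell}\le V .
\]
Then there are sets $\Omega_1(z),\Omega_2(z)\subset\{-1,1\}^n$, of probabilities at least $1/2$ and $1/\{4(1+V)\}$ respectively, such that for all $\omega$-compatible $z,z'$,
\begin{enumerate}[label=\roman*)]
\item if $\omega\in\Omega_1(z)\cap\Omega_1(z')$, then $\TV(\tilde\pi_z,\tilde\pi_{z'})\le2(\sqrt V+2\eta)$;
\item if $\omega\in\Omega_2(z)\cap\Omega_2(z')$, then $\W^2(\tilde\pi_z,\tilde\pi_{z'})\le16v\log\{16(1+V)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta$ be the output of the run, and define the nonnegative measure
\[
  \mu_z^\omega=\PE_z\Big[\one\{\tau\le t_0\}\prod_{i\in R\cap\pool(z)}(1+\omega_i)\;\delta_\theta\Big].
\]
A run that reads a hidden observation has weight zero. The other runs are the same on two $\omega$-compatible datasets $z,z'$. Hence $\mu_z^\omega=\mu_{z'}^\omega$.

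Let $\kappa=\rmd(\mu_z\wedge\pi_z)/\rmd\mu_z\in[0,1]$ and $\nu_z^\omega=\kappa\mu_z^\omega$. Expanding the product,
\[
  \nu_z^\omega=\sum_{I\subset\pool(z)}\Big(\prod_{i\in I}\omega_i\Big)\nu_I,\qquad
  \nu_I=\PE_z\big[\one\{I\subset R,\ \tau\le t_0\}\,\kappa(\theta)\,\delta_\theta\big].
\]
We have $\nu_I\le\kappa\mu_z\le\pi_z$. The mass of $\nu_I$ is at most $q_I$, and the mass of $\nu_\emptyset$ is at least $1-\eta$. The products of signs are orthonormal, so Lemma~\ref{lem:hyper} gives
\begin{equation}\label{eq:second}
  \PE_\omega\|\tilde\nu_z^\omega-\tilde\nu_\emptyset\|_z^2\le V,\qquad
  \PE_\omega\|\tilde\nu_z^\omega\|_z^2\le1+V .
\end{equation}
Let $G$ and $D$ be the masses of $\nu_z^\omega$ and $\mu_z^\omega-\nu_z^\omega$. Then $\PE_\omega G\ge1-\eta$ and $\PE_\omega D\le\eta$.

Proof of i). We have $\|\tilde\mu_z^\omega-\tilde\pi_z\|_{L^1}\le D+\|\tilde\nu_z^\omega-\tilde\nu_\emptyset\|_z+\eta$, and the right-hand side has expectation at most $\sqrt V+2\eta$. Let $\Omega_1(z)$ be the event on which the left-hand side is at most twice this value. We conclude by Markov's inequality and the triangle inequality.

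Proof of ii). Let $Y=\|\tilde\nu_z^\omega\|_z$, so that $Y\ge G$, and define
\[
  X=G-D-\frac{Y^2}{4(1+V)},\qquad\Omega_2(z)=\{X\ge1/4\}.
\]
By \eqref{eq:second}, $\PE_\omega X\ge1-2\eta-1/4\ge1/2$. Moreover $X\le Y-Y^2/\{4(1+V)\}\le1+V$. Hence $\Omega_2(z)$ has the announced probability. On this event, $G-D\ge1/4$ and $Y\le4(1+V)$.

Now let $\omega\in\Omega_2(z)\cap\Omega_2(z')$, and use primes for the quantities attached to $z'$. The measures $\nu_z^\omega$ and $\nu_{z'}^\omega$ are dominated by the same measure, of mass $G+D=G'+D'$. Their minimum therefore has mass at least $(G-D+G'-D')/2\ge1/4$. Normalize it to a probability measure $\rho$. Then $\|\tilde\rho\|_z\le16(1+V)$, and Jensen's inequality gives $\KL(\tilde\rho|\tilde\pi_z)\le2\log\{16(1+V)\}$. The same holds for $z'$. We conclude by \eqref{eq:T2} and the triangle inequality.
\end{proof}

\subsection{Recovering the potential from the smoothed posterior}

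For regular $z,z'$, let $f=U_{z'}-U_z$, in which the prior and $\psi$ cancel. Define
\[
  A_j(z,z')=L^{-j}\int\|\nabla^jf\|^2\rmd\pi_z,\qquad\zeta=N^{-2k}.
\]

\begin{proposition}\label{prop:stable}
For all regular $z,z'$,
\begin{enumerate}[label=\roman*)]
\item if $\TV(\tilde\pi_z,\tilde\pi_{z'})\le1/2$, then $A_k(z,z')\le\ell^C\{\TV(\tilde\pi_z,\tilde\pi_{z'})^2+\zeta\}$;
\item $A_k(z,z')\le\ell^C\{N\W^2(\tilde\pi_z,\tilde\pi_{z'})+\zeta\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\pi,\pi',U,U'$ for the two measures and potentials, $A_j=A_j(z,z')$, and $A=A_1(z,z')+A_1(z',z)$. By (R1), for fixed $i,j$ with $i+j\ge1$,
\begin{equation}\label{eq:sup}
  \sup\|\nabla^j\Delta^if\|\le C_{i,j}\,Nd^{\,i+j/2}.
\end{equation}
By \textbf{H}\ref{H2}, $d/L$ and $s^2d$ are at most $N^{-c}$. Fix an integer $r>k$ so large that $N^2(d/L)^r$ and $N(s^2d)^r$ are $o(\zeta)$. In particular, $A_r\le\zeta$.

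\emph{Step 1: the gradient controls the higher derivatives.}
Let $\mathcal Lg=\Delta g-\ps{\nabla U}{\nabla g}$. Integration by parts and Bochner's formula give
\[
  \Big(\int\|\nabla g\|^2\rmd\pi\Big)^2\le\int g^2\rmd\pi\int(\mathcal Lg)^2\rmd\pi
  \le\int g^2\rmd\pi\int\big(\|\nabla^2g\|^2+L\|\nabla g\|^2\big)\rmd\pi .
\]
Apply this to the entries of $\nabla^jf$ and sum using the Cauchy--Schwarz inequality. We obtain $A_{j+1}^2\le A_j(A_{j+1}+A_{j+2})$ for $j\ge1$. Suppose that $A_{j+2}\le C(A_{j+1}+\zeta)$. Then either $A_{j+1}\le\zeta$ or $A_{j+1}\le(1+2C)A_j$. A downward induction starting from $A_r\le\zeta$ gives
\begin{equation}\label{eq:reverse}
  A_j\le C(A_1+\zeta),\qquad1\le j\le r .
\end{equation}
It therefore suffices to bound $A$.

\emph{Step 2: the means of $f$ under $\pi$ and $\pi'$ are separated.}
By \eqref{eq:convex}, $\|\nabla^2f\|_\op\le L$. For $0<t\le1/(2L)$, the map $\theta\mapsto\theta-t\nabla f(\theta)$ is thus a diffeomorphism. Let $Z,Z'$ be the normalizing constants of $\pi,\pi'$. Changing variables in $Z'$ and using Jensen's inequality,
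\[
  \log(Z'/Z)\ge\int\big\{U(\theta)-U'(\theta-t\nabla f(\theta))+\log\det(\Id-t\nabla^2f(\theta))\big\}\,\pi(\rmd\theta).
\]
Since $\nabla^2U'\preceq L\Id$ and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the integrand is at least
\[
  -f+t\ps{\nabla U+\nabla f}{\nabla f}-(Lt^2/2)\|\nabla f\|^2-t\Delta f-t^2\|\nabla^2f\|^2 .
\]
We have $\pi(\mathcal Lf)=0$ and $\KL(\pi|\pi')=\pi(f)+\log(Z'/Z)$. With $t=u/L$, it follows that
\[
  \KL(\pi|\pi')\ge uA_1-u^2(A_1/2+A_2).
\]
By \eqref{eq:reverse}, this is at least $cA_1-\zeta$ for a small constant $u$. Exchanging $z$ and $z'$ and adding the two bounds,
\begin{equation}\label{eq:separation}
  cA\le\pi(f)-\pi'(f)+2\zeta .
\end{equation}

\emph{Step 3: deconvolution.}
Let $P_t$ denote convolution with $\mathcal N(0,t\Id)$. Set $f_t=\sum_{i<r}(-t\Delta/2)^if/i!$ and $F=f_{s^2}$. The derivative of $t\mapsto P_tf_t$ telescopes to $P_t(\Delta/2)(-t\Delta/2)^{r-1}f/(r-1)!$. By \eqref{eq:sup} and the choice of $r$,
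\begin{equation}\label{eq:deconv}
  \sup\|\nabla^j(P_{s^2}F-f)\|\le\zeta L^{j/2}\quad(0\le j\le r),\qquad\sup\|\nabla^rF\|^2\le\zeta L^r .
\end{equation}
Since $s^2d\le1$, the Hessian of $F$ is a combination of the matrices $x_ix_i^\top$ and $x_i'x_i'^\top$ with bounded coefficients. By (R2), $\|\nabla^2F\|_\op\le CL$. Let $\Gamma=\tilde\pi(F)-\tilde\pi'(F)$. By \eqref{eq:separation} and \eqref{eq:deconv},
\begin{equation}\label{eq:gap}
  cA\le\Gamma+4\zeta .
\end{equation}
Let $\tilde A_j=L^{-j}\int\|\nabla^jF\|^2\rmd\tilde\pi$. The Gaussian Poincar\'e inequality gives, pointwise,
\[
  P_{s^2}\|\nabla^jF\|^2\le\|\nabla^jP_{s^2}F\|^2+s^2P_{s^2}\|\nabla^{j+1}F\|^2 .
\]
Integrating against $\pi$, we get $\tilde A_j\le2A_j+2\zeta+C\ell\tilde A_{j+1}$. Together with $\tilde A_r\le\zeta$ and \eqref{eq:reverse}, this yields
\begin{equation}\label{eq:tildeA}
  \tilde A_j\le\ell^C(A+\zeta),\qquad1\le j\le r .
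\end{equation}
By symmetry, the same bound holds under $\tilde\pi'$.

\emph{Step 4: proof of i).}
Apply \eqref{eq:AS} with $p=\ell$ successively to $F-\tilde\pi(F)$, $\|\nabla F\|$, \dots, $\|\nabla^{r-1}F\|$. Using the Poincar\'e inequality, \eqref{eq:tildeA}, \eqref{eq:deconv} and $vL\le C\ell$, we get
\[
  \|F-\tilde\pi(F)\|_{L^\ell(\tilde\pi)}\le\ell^C\sqrt{A+\zeta},
\]
and likewise under $\tilde\pi'$. Let $(X,X')$ be a maximal coupling of $\tilde\pi$ and $\tilde\pi'$, and let $\delta=\PP(X\ne X')\le1/2$. Then $\Gamma=\PE[\{F(X)-F(X')\}\one\{X\ne X'\}]$. Centering both terms and using H\"older's inequality,
\[
  (1-\delta)\Gamma\le\delta^{1-1/\ell}\ell^C\sqrt{A+\zeta}.
\]
Since $\zeta^{-1/\ell}=\rme^{2k}$, we have $\delta^{1-1/\ell}\le C(\delta+\zeta)$. Inserting this in \eqref{eq:gap} gives $A\le\ell^C(\delta^2+\zeta)$.

\emph{Step 5: proof of ii).}
Let $(X,X')$ be an optimal coupling for $\W$, and let $w^2=L\W^2(\tilde\pi,\tilde\pi')$. The bound on $\nabla^2F$ gives
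\[
  F(X)-F(X')\le\ps{\nabla F(X)}{X-X'}+CL\|X-X'\|^2 .
\]
By \eqref{eq:tildeA}, $\Gamma\le\ell^Cw\sqrt{A+\zeta}+Cw^2$. Inserting this in \eqref{eq:gap} gives $A\le\ell^C(w^2+\zeta)$.
\end{proof}

\subsection{Few datasets share the same derivative of order $k$}

\begin{proposition}\label{prop:count}
There exists $c_1>0$ such that the following holds. Let $B\subset\{1,\dots,N\}$ with $n/4\le|B|\le n$, and fix the observations outside $B$. Let $\mathsf F$ be a measurable set of regular completions of these observations. Assume that for all $z,z'\in\mathsf F$,
\[
  \int|J_z(\theta)\cap B|\,\pi_z(\rmd\theta)\le n/50,\qquad A_k(z,z')\le c_1n(d/N)^k .
\]
If the observations in $B$ are drawn as in \textbf{H}\ref{H1}, then $\mathsf F$ has probability at most
\[
  p_n=\exp\{Cd\ell-c\min(nd,\ \ell^{1-k}d^k)\}.
\]
\end{proposition}

\begin{proof}
Fix $z'\in\mathsf F$, and an $N^{-k-2}$-net of $\{\|\theta\|\le2\}$ with at most $\rme^{Cd\ell}$ points. Let $z\in\mathsf F$. Under $\pi_z$, the three inequalities
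\[
  \|\nabla^kf(\theta)\|^2\le2L^kA_k(z,z'),\qquad|J_z(\theta)\cap B|\le n/10,\qquad\|\theta\|\le2
\]
fail with probabilities at most $1/2$, $1/5$ and $o(1)$. Some $\theta$ therefore satisfies all three. Let $\vartheta$ be a nearest point of the net, and let $e_i=\phi^{(k)}(\ps{x_i}\vartheta)$. By \eqref{eq:sup} and (R1),
\begin{equation}\label{eq:event}
  \Big\|\sum_{i\in B}e_i\,x_i^{\otimes k}-M\Big\|^2\le Cc_1nd^k,\qquad
  |\{i\in B:|e_i|\ge c_0\}|\ge n/10 ,
\end{equation}
where the tensor $M$ depends only on $z'$ and $\vartheta$. It remains to bound, for fixed $\vartheta$, the probability that \eqref{eq:event} and (R1) both hold.

Choose a subspace of dimension $d'=\lfloor d/2\rfloor-1$ orthogonal to $\vartheta$ and to the first $\lceil d/2\rceil$ coordinate axes. Let $g_i$ be the projection of $x_i$ on it. The $g_i$ are standard Gaussian and independent of $(\bar x_i,e_i)_{i\in B}$, on which we condition. The tensor
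\[
  Y=\sum_{i\in B}e_i\,\bar x_i^{\otimes(k-1)}\otimes g_i
\]
is an orthogonal projection of $\sum_{i\in B}e_ix_i^{\otimes k}$. It is a centered Gaussian vector. The nonzero eigenvalues of its covariance $\Sigma$ are those of the matrix $(e_ie_j\ps{\bar x_i}{\bar x_j}^{k-1})_{i,j\in B}$, each repeated $d'$ times. The conditions on $\bar x_i$ in (R1) and on $e_i$ in \eqref{eq:event} give
\[
  \Tr\Sigma\ge cnd^k,\qquad\Tr(\Sigma^2)\le Cd\,\{nd^{2k-2}+n^2(d\ell)^{k-1}\}.
\]
For every $M'$ and $t>0$,
\[
  \PE\,\rme^{-t\|Y-M'\|^2}\le\det(\Id+2t\Sigma)^{-1/2}\le\exp\{-t\Tr\Sigma+t^2\Tr(\Sigma^2)\}.
\]
Taking $t=\Tr\Sigma/\{2\Tr(\Sigma^2)\}$, we obtain
\[
  \PP\big(\|Y-M'\|^2\le\Tr\Sigma/4\big)\le\exp\Big\{-\frac{(\Tr\Sigma)^2}{8\Tr(\Sigma^2)}\Big\}
  \le\exp\{-c\min(nd,\ \ell^{1-k}d^k)\}.
\]
If $c_1$ is small and $M'$ is the projection of $M$, then \eqref{eq:event} implies the event on the left. A union bound over the net concludes the proof.
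\end{proof}

We use this result in the following form. In the setting of Proposition~\ref{prop:hide}, suppose that:
\begin{enumerate}[label=(\alph*)]
\item the pool takes at most $H$ values, and $\int|J_z(\theta)\cap\pool(z)|\,\pi_z(\rmd\theta)\le n/50$ for all $z\in\good$;
\item there are sets $\Omega(z)$ of probability at least $p_0$ such that $A_k(z,z')\le c_1n(d/N)^k$ whenever $z,z'$ are $\omega$-compatible and $\omega\in\Omega(z)\cap\Omega(z')$.
\end{enumerate}
Then
\begin{equation}\label{eq:counting}
  \PP(\good)\,(p_0-\rme^{-n/8})\le\PP\big(z\in\good,\ \omega\in\Omega(z),\ |B|\ge n/4\big)\le2^SH\,p_n .
\end{equation}
The first inequality follows from Hoeffding's inequality for $|B|$. For the second, fix $\omega$, a value of the summary and a value of the pool, which together determine $B$. Then fix the observations outside $B$. Proposition~\ref{prop:count} applies to the set of completions $z\in\good$ which have this summary and this pool and satisfy $\omega\in\Omega(z)$. It remains to integrate and to sum over the values of the summary and the pool.

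\subsection{Proof of Theorem~\ref{thm:lower}-ii)}\label{app:lower-ii}

Let $C_0$ be the constant of the statement, to be chosen large. The other constants below do not depend on it. Suppose that the conclusion fails. Since $T$ is only an upper bound in \eqref{eq:scheme}, we may take $T=\ell^{-C_0}T_k$. Set
\[
  K=T^2/N=\ell^{-2C_0}N(d/N)^k .
\]
Then $\varepsilon\le\sqrt K$ and $\zeta\le K\le d$. Let $\good$ be the set of regular datasets satisfying \eqref{eq:scheme}, so that $\PP(\good)\ge1/3$. Take $n=N$ and $\pool(z)=\{1,\dots,N\}$. By \eqref{eq:J}, condition (a) holds with $H=1$.

We first bound $q_I$ for $|I|=j\ge1$. On the event $\{I\subset R,\ \tau\le t_0\}$, let $u$ be the first time that an index of $I$ is drawn. Then $\tau\ge u$, and the other $j-1$ indices of $I$ are drawn at distinct times in $(u,t_0]$. The event $\{\tau\ge u\}$ is independent of the indices drawn at times $u,u+1,\dots$ Hence
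\[
  q_I\le\sum_{u\ge1}\PP_z(\tau\ge u)\,\frac jN\Big(\frac{t_0}N\Big)^{j-1}
  \le\bar q_j:=j\,\frac TN\Big(\frac{t_0}N\Big)^{j-1}.
\]
For both choices of $t_0$ made below, $\bar q_j\ge N^{-kj}$, so that $\bar q_j^{-2/\ell}\le\rme^{2kj}$. Therefore
\[
  \sum_{I\ne\emptyset}q_I^{2-2/\ell}\le\sum_{j\ge1}\frac{N^j}{j!}\rme^{2kj}\bar q_j^{\,2}
  =K\sum_{j\ge1}\frac{j^2\rme^{2kj}}{j!}\Big(\frac{t_0^2}N\Big)^{j-1}\le V:=CK\rme^{Ct_0^2/N}.
\]
Let $c_2$ be a small constant. We distinguish two cases.

If $K\le c_2$, take $t_0=\sqrt N$ and $\Omega=\Omega_1$. Then $V\le CK$ and $\PP_z(\tau>t_0)\le\sqrt K$, so Proposition~\ref{prop:hide} applies with $\eta=3\sqrt K$. For the pairs $z,z'$ in (b), it gives $\TV(\tilde\pi_z,\tilde\pi_{z'})\le C\sqrt K\le1/2$.

If $K>c_2$, take $t_0=20T$ and $\Omega=\Omega_2$. Then $\PP_z(\tau>t_0)\le1/20$, so Proposition~\ref{prop:hide} applies with $\eta=1/8$. Since $\log\{16(1+V)\}\le CK$, it gives $N\W^2(\tilde\pi_z,\tilde\pi_{z'})\le C\ell K$.

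In both cases, Proposition~\ref{prop:stable} yields
\[
  A_k(z,z')\le\ell^CK=\ell^{C-2C_0}N(d/N)^k .
\]
For $C_0$ large, condition (b) thus holds with $p_0\ge\rme^{-Cd}$. Since $N/d\to\infty$, \eqref{eq:counting} implies
\[
  S\ge c\min(Nd,\ \ell^{1-k}d^k)-Cd\ell .
\]
As $k\ge2$, this contradicts $S\le\ell^{-C_0}\min(d^k,Nd)$ when $C_0\ge k$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}-i)}\label{app:lower-i}

We use regular datasets with $k=2$. Let $M$ be a large integer constant and $t_0=\lfloor N/(2M)\rfloor$. Draw in advance $M$ independent lists of $t_0$ uniform indices. The set $B$ of indices that appear in no list is independent of $z$, and $|B|\ge N/2$. Run the sampler independently on each list. Let $\theta_j$ be the $j$th output, with $\theta_j=0$ if the list is too short. Define $g=M^{-1}\sum_j\nabla U_z(\theta_j)$ and
\[
  \mathsf E=\big\{z\text{ is regular},\ \max_j\|\theta_j\|\le2,\ \|g\|^2\le10Ld/M\big\}.
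\]
Integration by parts gives $\pi_z(\nabla U_z)=0$ and $\pi_z(\|\nabla U_z\|^2)=\pi_z(\Delta U_z)\le Ld$. Independent draws from $\pi_z$ would therefore satisfy the last two conditions with probability at least $9/10-o(1)$. For regular $z$ satisfying \eqref{eq:scheme}, the law of $(\theta_j)_j$ is within $M(\varepsilon+\rme^{-cN}+T/t_0)$ of $\pi_z^{\otimes M}$. Hence $\PP(\mathsf E)\ge1/5$ as soon as $\varepsilon$ and $T/N$ are below a constant depending on $M$.

We now bound $\PP(\mathsf E)$ from above. Let $e_i=M^{-1}\sum_j\{\phi'(\ps{x_i}{\theta_j})-y_i\}$, an average of terms of the same sign. On $\mathsf E$, by (R2), at least $N/4$ indices of $B$ satisfy $M^{-1}\sum_j\ps{x_i}{\theta_j}^2\le32$. For these, $|\ps{x_i}{\theta_j}|\le8$ for at least half of the $j$, so $|e_i|\ge\phi'(-8)/2$. Thus $\sum_{i\in B}e_i^2\ge c_3N$ on $\mathsf E$, with $c_3$ independent of $M$.

Fix a value of the summary and run the samplers with this value, whatever the data. Then $(\theta_j)_j$ does not depend on the observations in $B$. Condition on the lists, the outputs and the observations outside $B$. Condition also, for $i\in B$, on $y_i$ and on the projection of $x_i$ on the span of $\ttrue,\theta_1,\dots,\theta_M$. This determines the $e_i$. The component of $g$ orthogonal to that span is then Gaussian with covariance $(\sum_{i\in B}e_i^2)\Id$, in dimension at least $d-M-1\ge d/2$. Bounding its density by its maximum shows that $\mathsf E$ has probability at most $(C/M)^{d/4}$, with $C$ independent of $M$. Choose $M$ so that this is at most $4^{-d}$. Summing over the $2^S\le2^d$ values of the summary gives $\PP(\mathsf E)\le2^{-d}$, a contradiction.\qed

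\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Let $C_0$ be the constant of the statement, and suppose that the conclusion fails. Since $T_k\le N$, we may pad the summary so that $S\ge d$. We may also take $T=\ell^{-C_0}\min(T_k,Nd/S)$. Set
\[
  n=\lceil\ell^2S/d\rceil,\qquad K=n(T/N)^2,\qquad t_0=T .
\]
For $C_0$ large, $\ell^2\le n\le N/2$, $nT\le N$ and $T/N\ge N^{-k}$. In particular, $\zeta\le K\le T/N\to0$ and $\varepsilon\le\sqrt K$. Let $\good$ be the set of regular datasets satisfying \eqref{eq:scheme}.

Let $z\in\good$. At least $N/2$ indices satisfy $\PP_z(i\in R)\le2T/N$. Let $\pool$ be a uniformly random subset of size $n$ of these indices. It contains any given set $I$ with probability at most $(2n/N)^{|I|}$. Averaged over $\pool$, the quantity $\PE_z[2^{|R\cap\pool|}-1]$ is therefore at most $(1+2n/N)^T-1\le7nT/N$. By \eqref{eq:J}, the average of $\int|J_z(\theta)\cap\pool|\,\pi_z(\rmd\theta)$ is at most $n/250$. By Markov's inequality, some $\pool$ satisfies both
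\[
  \PE_z[2^{|R\cap\pool|}-1]\le14nT/N\qquad\text{and}\qquad\int|J_z(\theta)\cap\pool|\,\pi_z(\rmd\theta)\le n/50 .
\]
Let $\pool(z)$ be the first such set in lexicographic order. Condition (a) holds with $H=N^n$.

For nonempty $I\subset\pool(z)$ we have $q_I\le2T/N$. Hence
\[
  \sum_{\emptyset\ne I\subset\pool(z)}q_I^{2-2/\ell}\le(2T/N)^{1-2/\ell}\,\PE_z[2^{|R\cap\pool(z)|}-1]\le CK .
\]
Apply Proposition~\ref{prop:hide}-i) with $\eta=2\sqrt K$, and then Proposition~\ref{prop:stable}-i). This gives
\[
  A_k(z,z')\le\ell^CK\le\ell^{C-2C_0}n(d/N)^k ,
\]
so (b) holds with $p_0=1/2$ for $C_0$ large. The left-hand side of \eqref{eq:counting} is then at least $1/7$. On the other hand, $S+n\ell+d\ell\le C\ell S$, while $\min(nd,\ell^{1-k}d^k)\ge\ell^2S$ when $C_0\ge k+1$. The right-hand side of \eqref{eq:counting} thus tends to zero, a contradiction.\qed

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

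Let $z$ be regular. By Lemma~\ref{lem:regular}, $\that$ is within $2\sqrt d/N$ of the mean of $\pi_z$ and within $o(1)$ of $\ttrue$. In particular, $\psi$ vanishes on $\Theta$. The summary consists of at most $Cd^{k-1}$ numbers, each bounded by $N^C$ and rounded at precision $N^{-C}$ or coarser. It therefore takes at most $C\ell d^{k-1}$ bits.

Write $t_i=\ps{x_i}{\theta-\that}$. As a function of $t_i$, the remainder \eqref{eq:h} satisfies
\begin{equation}\label{eq:hbounds}
  |h_i|\le C\varrho^k,\qquad|h_i'|\le C\varrho^{k-1},\qquad|h_i''|\le C\varrho^{k-2}.
\end{equation}
Let $\hat U=Q+\sum_ih_i$, and let $\hat\pi$ be the probability measure on $\Theta$ proportional to $\rme^{-\hat U}$.

\begin{lemma}\label{lem:trunc}
On $\Theta$, $(m/2)\Id\preceq\nabla^2\hat U\preceq2L\Id$. Moreover, $\TV(\hat\pi,\pi_z)\le N^{-a}/3$.
\end{lemma}

\begin{proof}
Let $\mathcal R_i(t)$ be the expression between braces in \eqref{eq:h} for $x=x_i$. On $\Theta$,
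\[
  U_z-\hat U=\sum_i\{1-\chi(t_i/\varrho)\}\mathcal R_i(t_i)
\]
up to a rounding error. If the rounding is fine enough, the gradient and Hessian of this error have norm at most $N^{-a-2}$.

We have $\mathcal R_i(0)=\mathcal R_i'(0)=0$, and $|\mathcal R_i''|\le C$ on the range of $t_i$. Indeed, for $k\le3$ the latter bound holds on $\rset$. For $\alpha>2$ it holds because $|t_i|\le d\sqrt{2\ell/N}\le1$. The second derivative of the $i$th term is therefore at most $C\one\{|t_i|>\varrho\}$ in absolute value. By (R2), at most $2N/\ell$ indices satisfy $|t_i|>\varrho$, and the sum of $x_ix_i^\top$ over them has operator norm $o(N)$. With \eqref{eq:convex}, this proves the first claim.

By sub-Gaussian concentration under $\pi_z$ and (R1), $\pi_z(\Theta^c)\le\rme^{-cd\ell}$ and $\pi_z(\max_i|t_i|>\varrho)\le2N\rme^{-c\ell^2}$. Let $\pi_\Theta$ be $\pi_z$ conditioned on $\Theta$. Since $\hat\pi$ satisfies $\mathrm{LSI}(2/m)$,
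\[
  \KL(\pi_\Theta|\hat\pi)\le\frac1m\int\|\nabla(U_z-\hat U)\|^2\rmd\pi_\Theta\le N^C\rme^{-c\ell^2}+N^{-2a-2}.
\]
Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}-i)}

By Poisson thinning, the counts $n_i$ are, given $\theta$, independent Poisson variables with means $\lambda-h_i(\theta)$. They are also conditionally independent of $w$. Denote their joint law by $\mathcal K_\theta$. If $\theta\sim\hat\pi$, the factors $\rme^{h_i(\theta)}$ in the Poisson probabilities cancel the factors $\rme^{-h_i(\theta)}$ in $\hat\pi$. The law of $\theta$ given $w$ and the counts is then exactly \eqref{eq:conditional}. Hence one iteration leaves $\hat\pi$ invariant.

The relative entropy between Poisson laws with means $b$ and $b'$ is at most $(b-b')^2/b'$. By \eqref{eq:hbounds}, (R2) and $\varrho\le1$,
\[
  \KL(\mathcal K_\theta|\mathcal K_{\theta'})\le\frac2\lambda\sum_i\{h_i(\theta)-h_i(\theta')\}^2
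  \le\frac{C\varrho^{2k-2}N}\lambda\|\theta-\theta'\|^2\le\frac{CN}\ell\|\theta-\theta'\|^2 .
\]
Let $\rho$ be $(m/2)$-strongly log-concave on $\Theta$. Joint convexity of the relative entropy and \eqref{eq:T2} give, for all $\nu$,
\begin{equation}\label{eq:sdpi}
  \KL(\nu\mathcal K|\rho\mathcal K)\le\frac{CN}\ell\W^2(\nu,\rho)\le\frac C\ell\KL(\nu|\rho)\le\frac12\KL(\nu|\rho).
\end{equation}

Now let $\nu$ be the law of the current state and $E=\KL(\nu|\hat\pi)$. Let $E_w$ be the relative entropy between the laws of $w$ obtained from $\nu$ and from $\hat\pi$. By \eqref{eq:heat}, $E_w\le(1-c/\ell)E$. By the chain rule, the mean relative entropy between the two conditional laws of $\theta$ given $w$ is $E-E_w$. Under $\hat\pi$ this conditional law is $(m/2)$-strongly log-concave, so \eqref{eq:sdpi} applies to it. The relative entropy between the two laws of $(w,(n_i)_i)$ is thus at most
\[
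  E_w+(E-E_w)/2\le\{1-c/(2\ell)\}E .
\]
The third step applies the same Markov kernel to both laws and cannot increase their relative entropy. Initially, $E\le\sup_\Theta\hat U-\inf_\Theta\hat U\le N^C$. After $C\ell^2$ iterations, the law of the state is therefore within $N^{-a}/3$ of $\hat\pi$ in total variation. Lemmas~\ref{lem:regular} and~\ref{lem:trunc} give the announced accuracy. The expected number of reads is at most $C\ell^2\lambda N=C\ell^{k+3}T_k$.

It remains to examine \eqref{eq:conditional}. By Lemma~\ref{lem:trunc}, \eqref{eq:hbounds} and (R2), $\|\nabla^2Q\|_\op\le CN$ on $\Theta$. By \eqref{eq:hbounds}, the second derivative of $\log(\lambda-h_i)$ in $t_i$ is at most $C/(\ell\varrho^2)$ in absolute value. For a uniform index $i$, the matrix $x_ix_i^\top$ has norm at most $2d$ and mean at most $2\Id$. A Poisson tail bound and the matrix Chernoff inequality \cite{Tropp12} then show that, except with probability $N^{-a-1}$, the sum of these matrices over the reads of one iteration has operator norm at most $C(\lambda N+d\ell)$. On this event, the Hessian of the negative logarithm of \eqref{eq:conditional} differs from $\ell N\Id$ in operator norm by at most
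\[
  CN+C(\lambda N+d\ell)/(\ell\varrho^2)\le CN .
\]
A union bound over the iterations concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}-ii)}

We may assume that $a\ge k$, so that $N^{-a}\le\varepsilon_k$. Let $\bar h(\theta)=\PE\,h(\theta;x)$, where $x\sim\mathcal N(0,\Id)$ and $\that$ is held fixed. The sampler outputs a draw from the measure $\bar\pi$ on $\Theta$ proportional to $\rme^{-Q-N\bar h}$. This measure depends on the data only through the summary.

Fix a grid value of $\that$ with $\|\that\|\le2$, a point $\theta$ and a unit vector $e$. The variables $\ps{\nabla h(\theta;x_i)}e$ are i.i.d. and bounded in absolute value by $C\varrho^{k-1}|\ps{x_i}e|$. For any constant $C'$, their centered sum is therefore at most $C\varrho^{k-1}\sqrt{Nd\ell}$, except with probability $\rme^{-C'd\ell}$. Take a union bound over $\that$, over an $N^{-C}$-net of $\Theta$ and over a $1/2$-net of the unit sphere. There are at most $\rme^{Cd\ell}$ triples. Under (R1), $\sum_i\nabla h_i-N\nabla\bar h$ is $CNd$-Lipschitz in $\theta$. Hence, with probability tending to one,
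\[
  \sup_\Theta\Big\|\sum_i\nabla h_i-N\nabla\bar h\Big\|^2\le C\varrho^{2k-2}Nd\ell .
\]
Since $\hat\pi$ satisfies $\mathrm{LSI}(2/m)$, we get $\KL(\bar\pi|\hat\pi)\le C\varrho^{2k-2}d\ell=C\ell^{2k-1}\varepsilon_k^2$. Pinsker's inequality and Lemmas~\ref{lem:regular} and~\ref{lem:trunc} conclude the proof.\qed

\section{Illustration of Corollary~\ref{cor}}\label{app:table}

The table lists the steps of the staircase, omitting logarithmic factors. Each row is valid as long as $S\ll Nd$. The last column is the optimal expected number of reads for any inverse polynomial error below the one in the third column. A value below one means that most samples require no read.

\begin{center}
\begin{tabular}{llll}
\toprule
Summary length & An optimal summary & Best error with no read & Reads to do better\\
\midrule
$S\ll d$ & none & constant & $N$\\
$d\ll S\ll d^2$ & point and gradient & $\min(1,\,d/\sqrt N)$ & $d$\\
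$d^2\ll S\ll d^3$ & the same and the Hessian & $\min(1,\,d^{3/2}/N)$ & $d^{3/2}/\sqrt N$\\
$d^{k-1}\ll S\ll d^k$, $k\ge4$ & derivatives up to order $k-1$ & $\sqrt N(d/N)^{k/2}$ & $N(d/N)^{k/2}$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
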